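\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\calclayout
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\DD}{D^{2}\!:\!}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\dv}{div}

\usepackage[pdfborder={0 0 0}]{hyperref}

\begin{document}
\title[The Martingale Schr\"odinger Bridge along a Curve]{On the Martingale Schr\"odinger Bridge along a Curve of Distributions}
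\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the continuous-time limit of martingale Schr\"odinger bridges and obtain an extension of Dupire's formula to every dimension. Consider a smooth curve of positive densities on $\R^d$ whose tails grow with time. We prove that it increases in convex order at a strictly positive rate if and only if it is generated by a martingale diffusion whose inverse covariance matrix is the Hessian of a convex function. That diffusion is unique, and the convex function is a smooth solution of a weighted version of Abreu's fourth-order equation. Under an ellipticity condition, the rescaled Schr\"odinger potentials between nearby marginals converge to this function, the minimal entropy has an explicit expansion, and the concatenated bridges converge in law to the diffusion.
\end{abstract}

\maketitle

\section{Introduction}

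Let $\mu,\nu$ be distributions on $\R^d$ and let $\cM(\mu,\nu)$ be the set of their martingale couplings. By Strassen's theorem~\cite{Strassen}, this set is nonempty exactly when $\mu\preceq_c\nu$ in convex order. The \emph{martingale Schr\"odinger bridge} is the solution of
\begin{align}\label{eq:MSB}
  \cI(\mu,\nu):=\inf_{\pi\in\cM(\mu,\nu)} H(\pi|\mu\otimes\nu),
\end{align}
where $H$ is relative entropy. Problems of this kind were proposed by Henry-Labord\`ere~\cite{HL} for model calibration. Nutz and Wiesel~\cite{NW} showed, for $d=1$ and under conditions on the marginals, that the optimizer of~\eqref{eq:MSB} is described by three \emph{potentials},
\begin{align}\label{eq:density}
  \frac{d\pi}{d(\mu\otimes\nu)}(x,y)=e^{f(x)+g(y)-h(x)\cdot(y-x)}.
\end{align}
For the classical Schr\"odinger bridge, the small-time limit is quadratic optimal transport \cite{Mikami,Leonard}, and the rescaled potentials converge to Kantorovich potentials~\cite{NWpot}. This paper identifies the corresponding limit for~\eqref{eq:MSB}. As~\eqref{eq:MSB} has no temperature parameter, the small parameter must be the distance between the marginals. We therefore take a curve $\mu_t(dx)=\rho_t(x)\,dx$ that increases in convex order, and we study the bridge from $\mu_t$ to $\mu_{t+\epsilon}$ as $\epsilon\to0$.

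The question is tied to a basic problem of calibration. For a driftless diffusion with covariance matrix $a_t(x)$ to have the marginals $(\mu_t)$, we need
\begin{align}\label{eq:FP}
  \partial_t\rho_t=\frac12\sum_{i,j=1}^d\partial_{ij}\big(\rho_t\,a_t^{ij}\big).
\end{align}
On the real line, integrating twice determines $a$. The result is Dupire's formula~\cite{Dupire}: $a=2\partial_tC/\partial_{xx}C$, where $C(t,x)=\int(y-x)^+\mu_t(dy)$. For $d\ge2$, however, \eqref{eq:FP} is a single equation for $d(d+1)/2$ unknown functions, which must in addition form a positive semidefinite matrix. The marginals no longer determine a diffusion. On the other hand, \eqref{eq:MSB} selects a unique martingale for any finite set of dates, without a reference model and without a choice of Euclidean structure. One would like to know whether this selection has a limit in continuous time.

We show that it does, and that the conditions missing from~\eqref{eq:FP} are
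\begin{align}\label{eq:Hessian}
  a_t=(D^2u_t)^{-1}\qquad\text{for a convex function }u_t:\R^d\to\R.
\end{align}
Together, \eqref{eq:FP} and~\eqref{eq:Hessian} form one nonlinear equation of fourth order for one unknown function. Our first main result (Theorem~\ref{thm:dupire}) solves it in every dimension. For smooth positive densities whose tails grow with time, a smooth solution exists if and only if $\int\phi\,\partial_t\rho_t>0$ for every convex function $\phi$ that is not affine. The solution is unique up to affine functions. Our second main result (Theorem~\ref{thm:bridge}) shows, under an ellipticity condition, that the potentials of the bridge from $\mu_t$ to $\mu_{t+\epsilon}$ satisfy
\begin{align*}
  \epsilon\,(f,g,h)\to(u_t,-u_t,-\nabla u_t)\qquad\text{locally uniformly},
\end{align*}
and that
\begin{align*}
  \cI(\mu_t,\mu_{t+\epsilon})=\frac d2\log\frac1{2\pi e\epsilon}+\int\log\frac{\sqrt{\det D^2u_t}}{\rho_t}\,d\mu_t+o(1).
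\end{align*}
Finally, the bridges along any sequence of partitions with vanishing mesh converge in law to the diffusion with covariance~\eqref{eq:Hessian}; see Corollary~\ref{co:process}. For $d=1$ the limit is Dupire's model, and the potential $h$ is asymptotically a primitive of $-1/(\epsilon a_t)$. To our knowledge, the asymptotics of the potentials and of the entropy are new even in that case.

Most work on~\eqref{eq:MSB} concerns a fixed pair of marginals. Sinkhorn's algorithm is analyzed in \cite{CCRW,KRW}, and dual attainment in $\R^d$ is proved in~\cite{CMS} for compact supports. In~\cite{BBBL}, the bridge between two given marginals is interpolated by a F\"ollmer martingale; the intermediate marginals are then an output rather than a constraint. The idea of using~\eqref{eq:MSB} to select a multidimensional model for finitely many dates is put forward by Kay~\cite{Kay}. The log-determinant in our expansion is familiar from specific relative entropy~\cite{Gantert}, and \cite{BCHLV} approximates semimartingale transport problems with that cost by entropic problems for Markov chains. As far as we know, the limit of~\eqref{eq:MSB} with all marginals prescribed exactly has not been established before.

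Martingales with a given curve of marginals go back to Kellerer~\cite{Kellerer}, and Lowther~\cite{Lowther} found the canonical one for $d=1$. In higher dimensions, Gy\"ongy's projection~\cite{Gyongy} produces a solution of~\eqref{eq:FP} from a model that is already calibrated, and the outcome depends on that model. Pammer, Robinson and Schachermayer~\cite{PRS} construct a Markov martingale diffusion after a Gaussian regularization of the marginals and show that uniqueness fails for $d\geq 2$. Condition~\eqref{eq:Hessian} defines a class in which there is both existence and uniqueness.

With a constant weight in place of $\rho_t$, the operator in \eqref{eq:FP}--\eqref{eq:Hessian} is, up to a constant factor, Abreu's formula for the scalar curvature of a toric K\"ahler metric~\cite{Abreu}. Our condition on convex test functions is the counterpart of Donaldson's K-stability~\cite{Donaldson02}. Abreu's equation has been solved on tori by Feng and Sz\'ekelyhidi~\cite{FS}. On Delzant polytopes, uniform stability yields interior estimates \cite{CHLS,LLS} and existence~\cite{ChenCheng}. These results do not cover the whole space with a weight that vanishes at infinity. We use the continuity method as in~\cite{FS}, the upper determinant bound of Trudinger and Wang~\cite{TW}, and their way of deducing higher regularity. The step that is specific to our setting is a lower determinant bound which does not presuppose strict convexity. Remark~\ref{rk:idea} gives an outline.

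Section~\ref{se:main} contains the assumptions and the results, which are proved in Section~\ref{se:proofs}. Section~\ref{se:closing} gives examples and discusses what remains open.

\section{Main Results}\label{se:main}

We write $B_r$ for the open ball of radius $r$ at the origin, $\cN(m,\Sigma)$ for the Gaussian law, and $S(\lambda)=-\int\log(d\lambda/dx)\,d\lambda$ for differential entropy. For symmetric matrices, $A:B=\tr(AB)$ and $\preceq$ is the semidefinite order. For a matrix field $m$ we set $\DD m=\sum_{i,j}\partial_{ij}m^{ij}$. Convex functions are finite on $\R^d$ unless stated otherwise, and we call $\phi$ \emph{normalized} if $\phi\ge\phi(0)=0$.

Fix $d\ge1$ and $T>0$. Let $\mu_t(dx)=\rho_t(x)\,dx$, $t\in[0,T]$, be probability measures with finite second moments and a common mean, and write $\dot\rho_t=\partial_t\rho_t$. The following is in force throughout.

\begin{assumption}\label{ass:reg}
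The function $(t,x)\mapsto\rho_t(x)$ is smooth and positive on $[0,T]\times\R^d$, and $t\mapsto(1+|x|^2)\dot\rho_t$ is continuous with values in $L^1(\R^d)$. There is $R_0>0$ such that
\begin{align}\label{eq:tail}
  \dot\rho_t(x)>0\qquad\text{for all }|x|\ge R_0\text{ and }t\in[0,T].
\end{align}
\end{assumption}

Condition~\eqref{eq:tail} says that the tails gain mass over time; it imposes no rate of decay. It also ensures that
\begin{align*}
  L_t(\phi):=2\int\phi\,\dot\rho_t\,dx\in(-\infty,\infty]
\end{align*}
is well defined for every convex $\phi$. The functional $L_t$ vanishes on affine functions, and $(\mu_t)$ increases in convex order if and only if each $L_t$ is nonnegative on convex functions. The strict version of this property is an infinitesimal analogue of the irreducibility condition in~\cite{NW}.

\begin{assumption}\label{ass:strict}
For all $t\in[0,T]$, we have $L_t(\phi)>0$ for every convex $\phi$ that is not affine.
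\end{assumption}

A measurable field $b$ of positive semidefinite matrices is called \emph{calibrated at time $t$} if
\begin{align*}
  \int\tr b\,d\mu_t<\infty\qquad\text{and}\qquad \DD(\rho_tb)=2\dot\rho_t\quad\text{in the sense of distributions.}
\end{align*}

\begin{theorem}[Dupire's formula in $\R^d$]\label{thm:dupire}
Assumption~\ref{ass:strict} holds if and only if for each $t\in[0,T]$ there is $u_t\in C^\infty(\R^d)$ with positive definite Hessian such that $a_t:=(D^2u_t)^{-1}$ is calibrated at time $t$. In that case:
\begin{enumerate}[(i)]
\item The function $u_t$ is unique up to an affine function. If it is normalized, as we assume from now on, then $t\mapsto u_t$ is continuous with values in $C^\infty_{\rm loc}(\R^d)$.
\item If $b$ is calibrated at time $t$, then $\int\log(\det b/\det a_t)\,d\mu_t\le0$, with equality only if $b=a_t$ a.e.
\item The equation
\begin{align}\label{eq:SDE}
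  dX_t=\big(D^2u_t(X_t)\big)^{-1/2}\,dW_t,\qquad X_0\sim\mu_0,
\end{align}
has a unique strong solution. It is a square-integrable martingale with $X_t\sim\mu_t$ for all $t$.
\end{enumerate}
\end{theorem}

By uniqueness, the model~\eqref{eq:SDE} is equivariant under invertible affine maps of $\R^d$. To control the entropy of the bridges in the tails, we use a quantitative form of Assumption~\ref{ass:strict}.

\begin{assumption}\label{ass:ell}
The function $\rho$ is bounded, and there is $\kappa>0$ such that
\begin{align}\label{eq:ell}
  \mu_s*\cN\big(0,\kappa(t-s)\Id\big)\preceq_c\mu_t\qquad\text{for all }0\le s<t\le T.
\end{align}
\end{assumption}

By It\^o's formula, \eqref{eq:ell} holds whenever $(\mu_t)$ are the marginals of some It\^o martingale whose instantaneous covariance is at least $\kappa\,\Id$. Assumption~\ref{ass:ell} implies Assumption~\ref{ass:strict}; see~\eqref{eq:lap}. By Lemma~\ref{lem:pot}, it also implies that~\eqref{eq:MSB} has a unique optimizer $\pi^{s,t}$ for the marginals $(\mu_s,\mu_t)$. Its density has the form~\eqref{eq:density} with $f=f_{s,t}$ convex, $g=g_{s,t}$ smooth and concave, and $h=h_{s,t}=-\nabla f_{s,t}$. (Where $f_{s,t}$ is not differentiable, we take any subgradient.) We fix the affine shift of the potentials by requiring that $-g_{s,t}$ be normalized.

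\begin{theorem}[Short bridges]\label{thm:bridge}
Let Assumption~\ref{ass:ell} hold and let $\tau\in[0,T]$. As $s,t\to\tau$ with $\epsilon:=t-s>0$, we have the following.
\begin{enumerate}[(i)]
\item The minimal entropy satisfies
\begin{align*}
  \cI(\mu_s,\mu_t)+\frac d2\log(2\pi e\epsilon)\to S(\mu_\tau)-\frac12\int\log\det a_\tau\,d\mu_\tau\in\R.
\end{align*}
\item Let $P^{s,t}$ be the law of $(x,(y-x)/\sqrt\epsilon)$ under $\pi^{s,t}$ and let $P(dx,d\xi)=\mu_\tau(dx)\,\cN(0,a_\tau(x))(d\xi)$. Then
\begin{align*}
  \int(1+|\xi|^2)\,|P^{s,t}-P|(dx,d\xi)\to0.
\end{align*}
\item The potentials satisfy $\epsilon f_{s,t}\to u_\tau$, $\epsilon g_{s,t}\to-u_\tau$ and $\epsilon h_{s,t}\to-\nabla u_\tau$, locally uniformly on $\R^d$.
\end{enumerate}
\end{theorem}

Given a partition $0=t_0<\dots<t_N=T$, consider the minimization of $H(\,\cdot\,|\mu_{t_0}\otimes\dots\otimes\mu_{t_N})$ over all laws of martingales $(Y_0,\dots,Y_N)$ with $Y_k\sim\mu_{t_k}$. In terms of the mutual information $I$, the objective is
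\begin{align*}
  \sum_kI(Y_0,\dots,Y_k;Y_{k+1})\ge\sum_kI(Y_k;Y_{k+1}),
\end{align*}
with equality exactly for Markov chains. Hence the unique minimizer is the Markov chain with transition laws $\pi^{t_k,t_{k+1}}$. We call it the bridge along the partition and interpolate it linearly in time.

\begin{corollary}[Continuous-time limit]\label{co:process}
Let Assumption~\ref{ass:ell} hold. For any sequence of partitions with mesh tending to zero, the bridges converge in law on $C([0,T];\R^d)$ to the solution of~\eqref{eq:SDE}.
\end{corollary}

\section{Proofs}\label{se:proofs}

\begin{remark}[Proof idea]\label{rk:idea}
Suppose that $f\approx u/\epsilon\approx-g$ and $h=-\nabla f$ in~\eqref{eq:density}. Then the kernel of the bridge is roughly proportional to $\exp(-D_u(y,x)/\epsilon)$, where
\begin{align*}
  D_u(y,x):=u(y)-u(x)-\nabla u(x)\cdot(y-x).
\end{align*}
This kernel is nearly Gaussian with covariance $\epsilon(D^2u(x))^{-1}$, which explains~\eqref{eq:Hessian}.

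The proof runs in the opposite direction. We first construct $u$ as a limit of functions with periodic Hessians. The quantity $w=\rho_t/\det D^2u$ satisfies a linear second-order equation, and by~\eqref{eq:tail} it can only have its maximum in a fixed ball. Comparing $w$ with square roots of tilted copies of $u$ turns this information about the location of the maximum into a bound on its size.

Once $u$ is known, the lower bound for $\cI(\mu_s,\mu_t)$ follows from Laplace's method. The upper bound requires a martingale coupling with the exact marginals. We take a nearly Gaussian step with a covariance slightly smaller than $\epsilon(D^2u)^{-1}$ and show that the resulting law is still below $\mu_t$ in convex order. Strassen's theorem then completes the coupling, and by data processing, the completion costs no entropy. (Data processing is used in a similar way for classical transport in~\cite{EN}.) The same construction applies to perturbations of $\mu_t$, and this identifies the limit of the potentials.
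\end{remark}

Let $\cK$ be the set of convex functions in $C^2(\R^d)$ with bounded Hessian. We begin by showing that no boundary terms appear at infinity when convex functions are integrated by parts.

\begin{lemma}\label{lem:ibp}
Fix $t\in[0,T]$ and a convex function $\phi$.
\begin{enumerate}[(i)]
\item There are $\phi_k\in\cK$ with $\phi_k\to\phi$ locally uniformly and $L_t(\phi_k)\to L_t(\phi)$. If $\phi\in C^2$, we can also achieve $D^2\phi_k\to D^2\phi$ pointwise.
\item If $\phi\in C^2$ and $b$ is calibrated at time $t$, then $\int b:D^2\phi\,d\mu_t=L_t(\phi)$.
\item Let $c$ be a positive continuous function with $L_t(\psi)\ge\int c\,\Delta\psi\,dx$ for all $\psi\in\cK$. Then the same inequality holds for $\phi$, with $\Delta\phi$ understood as a measure. In particular, $L_t(\phi)>0$ unless $\phi$ is affine.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\phi$ is normalized.

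(i) The Moreau envelopes $\phi_k(x)=\min_y\{\phi(y)+\frac k2|x-y|^2\}$ satisfy $0\le\phi_k\uparrow\phi$ and $0\preceq D^2\phi_k\preceq k\,\Id$. As $(\dot\rho_t)^-$ has compact support, monotone convergence gives $L_t(\phi_k)\to L_t(\phi)$. If $\phi\in C^2$, then $\phi_k\in C^2$ and $D^2\phi_k(x)=A(\Id+A/k)^{-1}$, where $A$ is the Hessian of $\phi$ at the minimizing point $y$. This converges to $D^2\phi(x)$. For general $\phi$, we mollify $\phi_k$ at scale $1/k$, which changes it by at most $1/k$.

(ii) The identity holds for test functions in $C^2_c$. Using cutoffs $\chi(x/R)$ and dominated convergence, it extends to all $C^2$ functions with bounded Hessian. Part~(i) and Fatou's lemma then yield ``$\le$''. For ``$\ge$'' we may add $|x|^2$ to $\phi$, so that its sublevel sets are bounded. Let $\beta$ be smooth, concave and nondecreasing, with $\beta(r)=r$ for $r\le1$ and $\beta$ constant on $[2,\infty)$. The functions $\psi_k=k\beta(\phi/k)$ are constant outside a compact set, and they satisfy $0\le\psi_k\uparrow\phi$ and $D^2\psi_k\preceq D^2\phi$. Thus
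\begin{align*}
  L_t(\phi)=\lim_k\int b:D^2\psi_k\,d\mu_t\le\int b:D^2\phi\,d\mu_t.
\end{align*}

(iii) This follows from (i), because the nonnegative measures $\Delta\phi_k$ converge vaguely to $\Delta\phi$.
\end{proof}

By a mollifier we mean an even, smooth probability density supported in $B_1$.

\begin{lemma}\label{lem:coercive}
Let Assumption~\ref{ass:strict} hold. For each $r>0$ there is $C_r$ such that for all $t\in[0,T]$, all normalized convex $\phi$ and all mollifiers $\eta$,
\begin{align*}
  \sup_{B_r}\phi\le C_rL_t(\phi)\qquad\text{and}\qquad\sup_{B_r}\phi\le C_rL_t(\phi*\eta).
\end{align*}
\end{lemma}

\begin{proof}
For $x\in B_r$, the value $\phi(x)$ is at most the average of $\phi$ over $\{y:r+R_0\le|y-x|\le r+R_0+1\}$. On these sets, $\dot\rho_t$ is bounded away from zero, uniformly in $x$ and $t$. Hence
\begin{align}\label{eq:meanvalue}
  \sup_{B_r}\phi\le C_r\int\phi\,(\dot\rho_t)^+\,dx.
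\end{align}
For the first claim it remains to show $\int\phi\,(\dot\rho_t)^+\le CL_t(\phi)$. If this fails, there are $t_k\to t$ and normalized convex $\phi_k$ with $\int\phi_k(\dot\rho_{t_k})^+=1$ and $L_{t_k}(\phi_k)\to0$. By~\eqref{eq:meanvalue}, a subsequence converges locally uniformly to a normalized convex function $\phi$. In view of~\eqref{eq:tail} we have $\int\phi\,(\dot\rho_t)^-=1$, while Fatou's lemma gives $\int\phi\,(\dot\rho_t)^+\le1$. So $\phi$ is not affine and $L_t(\phi)\le0$, contradicting Assumption~\ref{ass:strict}.

For the second claim, let $K=L_t(\phi*\eta)$ and let $\ell$ be the tangent plane of $\phi*\eta$ at the origin. Jensen's inequality and the first claim show that $\psi:=\phi-\ell\le\phi*\eta-\ell\le C_rK$ on $B_r$, for every $r$. As $\int\psi\eta=0$, there is $x_0\in B_1$ with $\psi(x_0)\ge0$, and then $\psi(x)\ge-\psi(2x_0-x)$ by convexity. Thus $|\psi|\le C_r'K$ on $B_r$. In particular, the subgradients of $\psi$ at the origin are bounded by $CK$. Since $-\ell$ is a supporting plane of $\psi$ at the origin, the bound for $\phi=\psi+\ell$ follows.
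\end{proof}

We shall use three results on the Monge--Amp\`ere equation; see~\cite{Le} for a textbook account. They are elementary for $d=1$.
\begin{enumerate}[(M1)]
\item Suppose that the Monge--Amp\`ere measure of a convex function on an open ball $B$ lies between two positive multiples of Lebesgue measure. Then the set where the function agrees with a supporting plane is a singleton or has no extreme point in $B$ \cite{CafLoc}.
\item Let $u$ be smooth and convex. Suppose that the section $\Sigma=\{D_u(\cdot,x_0)<\delta\}$ satisfies $x_0+B_r\subseteq\Sigma\subseteq x_0+B_1$ and that $1/K\le\det D^2u\le K$ on $\Sigma$. There are $\alpha,r',C>0$, depending only on $d,r,K$, such that smooth solutions of $\cof(D^2u):D^2w=F$ satisfy
\[\|w\|_{C^\alpha(x_0+B_{r'})}\le C\big(\|w\|_{L^\infty(\Sigma)}+\|F\|_{L^\infty(\Sigma)}\big).\]
This is the H\"older estimate of~\cite{CG}, in the inhomogeneous form given in~\cite{Le}.
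\item In the situation of (M2), a bound for $\det D^2u$ in $C^\alpha(\Sigma)$ yields a bound for $D^2u$ in $C^\alpha(x_0+B_{r'})$ \cite{CafW2p}.
\end{enumerate}

The next lemma contains the main estimate.

\begin{lemma}\label{lem:compact}
Let $p_j,F_j,u_j\in C^\infty(\R^d)$, where $p_j>0$ and $u_j$ is normalized with positive definite Hessian. Suppose that $a_j=(D^2u_j)^{-1}$ satisfies $\DD(p_ja_j)=F_j$, and that
\begin{enumerate}[(a)]
\item $p_j\to p$ and $F_j\to F$ in $C^\infty_{\rm loc}$, where $p>0$,
\item $(u_j)$ is locally uniformly bounded and $\sup_j\int_{B_1}\tr a_j\,dx<\infty$,
\item for some $R_1$, each $w_j:=p_j\det a_j$ attains its supremum over $\R^d$ at a point of $\overline B_{R_1}$.
\end{enumerate}
Then a subsequence of $(u_j)$ converges in $C^\infty_{\rm loc}$ to a function $u_\infty$ with positive definite Hessian. The field $a=(D^2u_\infty)^{-1}$ satisfies $\DD(pa)=F$, and $p\det a$ attains its supremum in $\overline B_{R_1}$.
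\end{lemma}

\begin{proof}
After passing to a subsequence, $u_j$ converges locally uniformly to a convex function $u_\infty$. Constants $C$ below do not depend on $j$.

\emph{Step 1: Linear growth.} We claim that $u_\infty$ is not affine on any line. Otherwise, by convexity, it is affine on all parallel lines, so that $\partial_{ee}u_\infty=0$ for a unit vector $e$. Then $\int_{B_1}\partial_{ee}u_j\to0$. But $(e\cdot a_je)\,\partial_{ee}u_j\ge1$, and hence
\begin{align*}
  |B_1|^2\le\int_{B_1}\tr a_j\,dx\int_{B_1}\partial_{ee}u_j\,dx,
\end{align*}
contradicting (b).

Consequently, $u_\infty$ has $d+1$ supporting planes with affinely independent slopes. So there are $v\in\R^d$ and $r>0$ with $u_\infty(x)-v\cdot x\ge3r|x|-C$. On a fixed large sphere, we then have $u_j(x)-v\cdot x\ge2r|x|$ for all large $j$. By convexity and $u_j(0)=0$, this inequality extends to the exterior of the sphere. In Steps~2 and~3 we drop the index $j$ and add a fixed affine function to $u=u_j$, so that
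\begin{align}\label{eq:growth}
  u(x)\ge1+2r|x|\qquad\text{for all }x\in\R^d.
\end{align}
We have $pa=w\cof(D^2u)$, and the cofactor matrix of a Hessian is divergence free. With $q:=F/p$, the equation therefore reads
\begin{align}\label{eq:w}
  \cof(D^2u):D^2w=F,\qquad\text{or equivalently}\qquad a:D^2w=qw.
\end{align}

\emph{Step 2: Lower bound for the determinant.} Let $U_1,\dots,U_{2d}$ be the functions $u(x)\pm rx_i$, $1\le i\le d$, and set
\begin{align*}
  G=\sum_{k=1}^{2d}\sqrt{U_k}.
\end{align*}
By~\eqref{eq:growth} we have $U_k\ge1+r|x|$. As $w$ is bounded, $w/G$ attains its maximum at some point $x_*$. Let $x'\in\overline B_{R_1}$ be a maximum point of $w$. From $w(x_*)/G(x_*)\ge w(x')/G(x')$ and $w(x_*)\le w(x')$, we get $G(x_*)\le G(x')\le C$. It follows that $|x_*|\le C$ and $1\le U_k(x_*)\le C$.

The function $w-(w(x_*)/G(x_*))\,G$ has a maximum at $x_*$. Using~\eqref{eq:w} and $a:D^2U_k=d$, we find that at $x_*$,
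\begin{align*}
  qG\le a:D^2G=\sum_{k=1}^{2d}\Big(\frac d2\,U_k^{-1/2}-\frac14\,U_k^{-3/2}\,\nabla U_k\cdot a\nabla U_k\Big).
\end{align*}
Moreover,
\begin{align*}
  \sum_{k=1}^{2d}\nabla U_k\cdot a\nabla U_k=2d\,\nabla u\cdot a\nabla u+2r^2\tr a\ge2r^2\tr a.
\end{align*}
Since $|q(x_*)|\le C$, we conclude that $\tr a(x_*)\le C$ and hence $w(x_*)\le C$. Therefore
\begin{align*}
  \sup w=w(x')\le w(x_*)\,G(x')/G(x_*)\le C.
\end{align*}
That is, $\det D^2u\ge p/C$ on $\R^d$.

\emph{Step 3: Upper bound for the determinant.} This step follows~\cite{TW}. Fix a large $K$ and let $V=K-u$. By~\eqref{eq:growth}, the set $\{V>0\}$ lies in a ball that does not depend on $j$. Let $z=\log w$. The function
\begin{align*}
  \Phi=z-d\log V-\tfrac12|\nabla u|^2
\end{align*}
attains its minimum over $\{V>0\}$. At a minimum point, $\nabla z=D^2u\,\nabla u-d\,\nabla u/V$. By~\eqref{eq:w} we have $a:D^2z=q-\nabla z\cdot a\nabla z$, and by definition $\log\det D^2u=\log p-z$. Thus, at that point,
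\begin{align*}
  0\le a:D^2\Phi
  &=q-\nabla z\cdot a\nabla z+\frac{d^2}V+d\,\frac{\nabla u\cdot a\nabla u}{V^2}-\Delta u-\nabla u\cdot(\nabla\log p-\nabla z)\\
  &=q-d(d-1)\frac{\nabla u\cdot a\nabla u}{V^2}+\frac{d^2+d|\nabla u|^2}{V}-\Delta u-\nabla u\cdot\nabla\log p.
\end{align*}
As $q$, $\nabla u$ and $\nabla\log p$ are locally uniformly bounded, we obtain $V\Delta u\le C$ there. Hence $e^{-\Phi}=V^d\det D^2u\;e^{|\nabla u|^2/2}/p$ is bounded by $C=C(K)$ at its maximum point, and so on all of $\{V>0\}$. Since $K$ is arbitrary, $\det D^2u_j$ is locally uniformly bounded.

\emph{Step 4: Higher regularity.} By Steps~2 and~3 and the weak continuity of Monge--Amp\`ere measures, (M1) applies to $u_\infty$ on every ball. The set where $u_\infty$ agrees with a supporting plane is closed and convex, and by Step~1 it contains no line. It therefore has an extreme point, and (M1) shows that it is a singleton. So $u_\infty$ is strictly convex.

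Fix $x_0$. The cluster points of $\nabla u_j(x_0)$ are subgradients of $u_\infty$, so there is $\delta>0$ with $D_{u_j}(x,x_0)>\delta$ for $|x-x_0|=1$ and all large $j$. Together with the local Lipschitz bound on $u_j$, this verifies the hypothesis of (M2) uniformly in $j$. By~\eqref{eq:w} and a covering argument, $w_j$ is uniformly H\"older continuous on compact sets. The same is then true of $\det D^2u_j=p_j/w_j$, and by (M3) of $D^2u_j$. In particular, $D^2u_j$ is locally uniformly positive definite. Applying Schauder estimates alternately to~\eqref{eq:w} and to the derivatives of the equation $\det D^2u_j=p_j/w_j$ bounds all derivatives of $u_j$ on compact sets. The assertions follow by passing to the limit.
\end{proof}

We now solve a periodic version of the equation. Fix $t$, a mollifier $\eta$ and $R>2$. In what follows, ``periodic'' refers to the lattice $R\Z^d$, and $\T=[-R/2,R/2]^d$. The functions
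\begin{align}\label{eq:periodize}
  p=\sum_{z\in R\Z^d}(\rho_t*\eta)(\cdot+z),\qquad F=2\sum_{z\in R\Z^d}(\dot\rho_t*\eta)(\cdot+z)
\end{align}
are smooth and periodic, with $p>0$ and $\int_\T p=1$. Let $\cV$ be the space of smooth functions with periodic Hessian. Each $v\in\cV$ is the sum of a quadratic form $\frac12x\cdot Qx$, an affine function, and a periodic function $\varphi$ with mean zero.

\begin{lemma}\label{lem:periodic}
Let Assumption~\ref{ass:strict} hold. There is a normalized $u\in\cV$ with positive definite Hessian such that $a=(D^2u)^{-1}$ satisfies
\begin{align}\label{eq:perconclusion}
  \DD(pa)=F,\qquad L_t(u*\eta)=d,\qquad\int_\T p\tr a\,dx=L_t(|\cdot|^2/2).
\end{align}
\end{lemma}

\begin{proof}
For $\theta\in[0,1]$, we seek a normalized $u\in\cV$ with positive definite Hessian such that
\begin{align}\label{eq:path}
  \int_\T p\,a:D^2v\,dx=(1-\theta)\int_\T p\,\Delta v\,dx+2\theta\int_{\R^d}(v*\eta)\,\dot\rho_t\,dx\qquad\text{for all }v\in\cV.
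\end{align}
For periodic $v$, this says that $\DD(pa)=(1-\theta)\Delta p+\theta F$. For quadratic $v$, it prescribes the matrix $\int_\T pa$. If $\theta=1$, the choices $v=u$ and $v=|x|^2/2$ give the remaining assertions in~\eqref{eq:perconclusion}. If $\theta=0$, then $u=|x|^2/2$ is a solution. It suffices to show that the set of $\theta$ for which a solution exists is open and closed.

\emph{Openness.} Consider the map $(Q,\varphi)\mapsto(\int_\T pa,\ \DD(pa))$, where $a=(Q+D^2\varphi)^{-1}$. We let $\varphi$ range over periodic $C^{4,1/2}$ functions with mean zero, and the second component takes values in periodic $C^{0,1/2}$ functions with mean zero. The derivative in a direction $v$ is obtained by replacing $a$ with $-a\,D^2v\,a$. At a smooth solution, $\varphi\mapsto\DD(p\,a\,D^2\varphi\,a)$ is an elliptic, formally self-adjoint operator of order four on the torus. The other blocks of the derivative have finite rank, so the derivative is Fredholm of index zero. If $v$ lies in its kernel, then pairing with $v$ gives $\int_\T p\tr(a\,D^2v\,a\,D^2v)=0$, and so $D^2v=0$. Hence the implicit function theorem applies. The resulting solutions are smooth by elliptic regularity.

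\emph{Closedness.} We apply Lemma~\ref{lem:compact} to solutions for $\theta_j\to\theta$. Condition (a) is clear and (c) holds by periodicity. Taking $v=|x|^2/2$ in~\eqref{eq:path} bounds $\int_{B_1}\tr a$. Taking $v=u$ gives
\begin{align*}
  (1-\theta)\int_\T p\,\Delta u\,dx+\theta L_t(u*\eta)=d,
\end{align*}
where both terms are nonnegative. If $\theta\ge1/2$, then Lemma~\ref{lem:coercive} bounds $u$ locally. If $\theta\le1/2$, we obtain a bound on the average Hessian $Q$ of $u$. As $u\ge0$ and $u(z)+u(-z)=z\cdot Qz$ for $z\in R\Z^d$, convexity again bounds $u$ locally. Thus (b) holds, and the limit solves~\eqref{eq:path}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dupire}]
\emph{Necessity.} If $a_t$ is calibrated, continuous and positive definite, then Lemma~\ref{lem:ibp}(ii) shows that Lemma~\ref{lem:ibp}(iii) applies, with $c$ the smallest eigenvalue of $\rho_ta_t$. This gives Assumption~\ref{ass:strict}.

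\emph{Existence.} Let Assumption~\ref{ass:strict} hold and fix $t$. Consider~\eqref{eq:periodize} for a fixed $\eta$ and large $R$. On a given compact set, each derivative of the sum of the terms with $z\ne0$ is bounded by a constant times $\int_{|x|>R/2}(\rho_t+|\dot\rho_t|)$, which tends to zero as $R\to\infty$. By a diagonal argument, we can therefore choose mollifiers $\eta_j$ and periods $R_j\to\infty$ such that $p_j\to\rho_t$ and $F_j\to2\dot\rho_t$ in $C^\infty_{\rm loc}$.

Let $u_j$ be given by Lemma~\ref{lem:periodic}. Condition (b) of Lemma~\ref{lem:compact} follows from~\eqref{eq:perconclusion} and Lemma~\ref{lem:coercive}. To verify (c), note that the periodic function $w_j$ attains its maximum, and that $F_j\le0$ at a maximum point by~\eqref{eq:w}. By~\eqref{eq:tail}, we have $F_j>0$ outside $B_{R_0+1}+R_j\Z^d$. Hence $w_j$ has a maximum point in $B_{R_0+1}$. Lemma~\ref{lem:compact} now yields a smooth normalized function $u_t$ with $\DD(\rho_ta_t)=2\dot\rho_t$. By~\eqref{eq:perconclusion} and Fatou's lemma, $\int\tr a_t\,d\mu_t<\infty$, so $a_t$ is calibrated. We also record that $\rho_t\det a_t$ attains its supremum in $\overline B_{R_0+1}$.

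\emph{Proof of (i) and (ii).} Let $b$ be calibrated at time $t$. Applying Lemma~\ref{lem:ibp}(ii) twice,
\begin{align}\label{eq:Lu}
  \int\tr(a_t^{-1}b)\,d\mu_t=L_t(u_t)=\int a_t:D^2u_t\,d\mu_t=d.
\end{align}
For $A\succeq0$ we have $\log\det A\le\tr A-d$, with equality only if $A=\Id$. Taking $A=a_t^{-1/2}b\,a_t^{-1/2}$ proves (ii). If $b$ is itself the inverse Hessian of a smooth convex function, we may exchange the roles of $a_t$ and $b$ in~\eqref{eq:Lu}. Then $\int\tr(A+A^{-1})\,d\mu_t=2d$, which forces $A=\Id$. This is the uniqueness in (i).

Let $t_j\to t$. By~\eqref{eq:Lu} and Lemma~\ref{lem:coercive}, the sequence $(u_{t_j})$ is locally bounded, and $\int\tr a_{t_j}\,d\mu_{t_j}=L_{t_j}(|\cdot|^2/2)$ is bounded. Thus Lemma~\ref{lem:compact} applies to every subsequence. The inverse Hessian of each limit is calibrated at time $t$, so the limit is $u_t$.

\emph{Proof of (iii).} The curve $(\mu_t)$ is weakly continuous, solves~\eqref{eq:FP}, and satisfies $\int_0^T\!\int\tr a_t\,d\mu_t\,dt<\infty$. Under these conditions, the superposition principle \cite[Theorem~2.5]{Trevisan} provides a weak solution of~\eqref{eq:SDE} with marginals $(\mu_t)$. Its quadratic variation is integrable, so it is a square-integrable martingale. By (i), the coefficient $a_t^{1/2}$ is locally Lipschitz in $x$, uniformly in $t$. Hence pathwise uniqueness holds, and the Yamada--Watanabe theorem gives strong existence and uniqueness in law.
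\end{proof}

We turn to the bridges and let Assumption~\ref{ass:ell} hold from now on. Testing~\eqref{eq:ell} with $\phi\in\cK$ and differentiating gives
\begin{align}\label{eq:lap}
  \kappa\int\Delta\phi\,d\mu_t\le L_t(\phi).
\end{align}
By Lemma~\ref{lem:ibp}(iii), Assumption~\ref{ass:strict} holds and~\eqref{eq:lap} extends to $\phi=u_t$. In view of~\eqref{eq:Lu}, both $\tr a_t$ and $\tr a_t^{-1}$ are $\mu_t$-integrable, and so $\log\det a_t\in L^1(\mu_t)$.

As $\rho$ is bounded, we have $|\rho_t\log\rho_t|\le C(1+|x|)\rho_t+Ce^{-|x|/2}$. Since $\rho_t\le\rho_T$ outside $B_{R_0}$, dominated convergence shows that $t\mapsto S(\mu_t)$ is finite and continuous.

The existence theorems for potentials in \cite{NW,CMS} require a first marginal with bounded support. Since we do not need integrability, we can instead use an algebraic argument in the spirit of~\cite{NWZ}.

\begin{lemma}\label{lem:pot}
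Let $s<t$ and $(\mu,\nu)=(\mu_s,\mu_t)$. Then $\cI(\mu,\nu)<\infty$ and there is a unique optimizer $\pi$. Its density has the form~\eqref{eq:density}, where $f$ is convex, $g$ is smooth and concave, $h=-\nabla f$, and $f+g\ge0$.
\end{lemma}

\begin{proof}
Let $X\sim\mu$ and $X'=X+\sqrt{\kappa(t-s)}\,Z$ with an independent standard Gaussian $Z$. By~\eqref{eq:ell} and Strassen's theorem, we can extend this to a Markov martingale $(X,X',Y)$ with $Y\sim\nu$. The law $\bar\pi$ of $(X,Y)$ is equivalent to $\mu\otimes\nu$, and its relative entropy is $I(X;Y)\le I(X;X')<\infty$. By \cite[Theorems~2.1 and~2.2]{Csiszar}, there is a unique optimizer $\pi$, and $\bar\pi\ll\pi$. So its density $k$ is positive a.e.

For $y_0,\dots,y_{d+1}\in\R^d$, let $c_j=(-1)^j\det\big((1,y_i)\big)_{i\ne j}$. Then $\sum_jc_j=0$ and $\sum_jc_jy_j=0$. Let $\zeta(x_0,x_1,y_0,\dots,y_{d+1})$ be a bounded measurable function with compact support which vanishes unless all values $k(x_i,y_j)$ lie in $[1/N,N]$. The signed measure
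\begin{align*}
  \sigma=\int\zeta\,(\delta_{x_1}-\delta_{x_0})\otimes\sum_jc_j\delta_{y_j}\;d\mu^{\otimes2}\,d\nu^{\otimes(d+2)}
\end{align*}
has a bounded density with respect to $\mu\otimes\nu$, which vanishes outside $\{1/N\le k\le N\}$. Its marginals and its conditional first moments are zero. Thus $\pi+\theta\sigma\in\cM(\mu,\nu)$ for small $|\theta|$, and optimality gives $\int\log k\,d\sigma=0$. As $\zeta$ and $N$ are arbitrary,
\begin{align*}
  \sum_jc_j\big(\log k(x_1,y_j)-\log k(x_0,y_j)\big)=0\quad\text{a.e.}
\end{align*}
By Fubini's theorem, we can fix $x_0$ and affinely independent $y_1,\dots,y_{d+1}$ such that this holds for a.e.\ $(x_1,y_0)$. Then $c_0$ is a nonzero constant and the other $c_j$ are affine in $y_0$. It follows that
\begin{align*}
  \log k(x,y)=\alpha(x)-h(x)\cdot y+g(y)\quad\text{a.e.}
\end{align*}
for some finite measurable functions $\alpha,h,g$.

The second marginal constraint gives $-g(y)=\log\int e^{\alpha(x)-h(x)\cdot y}\mu(dx)$ for a.e.\ $y$. The right-hand side is a convex function that is finite a.e. It is therefore finite everywhere and, being a log-Laplace transform, smooth. We use it as our version of $-g$. Define
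\begin{align*}
  \Lambda(v)=\log\int e^{v\cdot y+g(y)}\,\nu(dy)\in(-\infty,\infty]
\end{align*}
and let $f=\Lambda^*$ be its convex conjugate. For a.e.\ $x$, the first marginal constraint gives $\alpha(x)=-\Lambda(-h(x))$, while the martingale constraint and Jensen's inequality give $x\in\partial\Lambda(-h(x))$. Hence $f(x)=\alpha(x)-h(x)\cdot x$ and $-h(x)\in\partial f(x)$. In particular, $f$ is finite a.e., and so everywhere, and~\eqref{eq:density} holds. Finally, $\Lambda\le(-g)^*$ implies $f\ge-g$.
\end{proof}

For the proof of Theorem~\ref{thm:bridge}, fix sequences $s_n<t_n$ converging to $\tau$. We abbreviate
\begin{align*}
  \epsilon_n=t_n-s_n,\qquad\mu^n=\mu_{s_n},\qquad\nu^n=\mu_{t_n},\qquad(\mu,\rho,u,a,L)=(\mu_\tau,\rho_\tau,u_\tau,a_\tau,L_\tau).
\end{align*}
The following upper bound allows for a perturbation of the second marginal.

\begin{lemma}\label{lem:upper}
Let $m$ be a smooth, compactly supported field of symmetric matrices with $m\succeq-\frac14\rho a$. Set $\tilde\nu^n=\nu^n+\frac{\epsilon_n}2(\DD m)\,dx$ and $b=a+m/\rho$. Then $\tilde\nu^n$ is a probability measure for large $n$, and
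\begin{align*}
  \limsup_{n\to\infty}\Big(\cI(\mu^n,\tilde\nu^n)+\frac d2\log(2\pi e\epsilon_n)\Big)\le S(\mu)-\frac12\int\log\det b\,d\mu.
\end{align*}
\end{lemma}

\begin{proof}
The first claim holds because the densities are locally bounded away from zero. Let $M_n=\epsilon_n^{-1}\int_{s_n}^{t_n}\rho_ta_t\,dt$. By Theorem~\ref{thm:dupire}(i), $M_n\to\rho a$ locally uniformly, and so $M_n+m\succeq\frac12M_n$ on $\R^d$ for large $n$. For $\phi\in\cK$, Lemma~\ref{lem:ibp}(ii) then yields
\begin{align}\label{eq:budget}
  \int\phi\,d(\tilde\nu^n-\mu^n)=\frac{\epsilon_n}2\int(M_n+m):D^2\phi\,dx\ge\frac12\int\phi\,d(\nu^n-\mu^n).
\end{align}

Fix $r,N>0$. Let $X\sim\mu^n$, $Z$ and $Z'$ be independent, where $Z'$ is standard Gaussian and $Z$ is standard Gaussian conditioned to lie in $B_N$. The covariance of $Z$ is $(1-\delta)\Id$ for some $\delta=\delta(N)\in(0,1)$. With $\sigma=b^{1/2}$, define
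\begin{align*}
  X'=\begin{cases}X+\sqrt{\epsilon_n}\,\sigma(X)Z&\text{if }X\in B_r,\\[2pt]
  X+\frac\delta4\sqrt{\kappa\epsilon_n}\,Z'&\text{if }X\notin B_r.\end{cases}
\end{align*}
We claim that for large $n$, the law of $X'$ is dominated by $\tilde\nu^n$ in convex order. It suffices to test with $\phi\in\cK$.

Consider first the event $\{X\in B_r\}$ and write $\Psi(x)=x+\theta\sqrt{\epsilon_n}\,\sigma(x)Z$. As $Z$ is centered, Taylor's formula gives
\begin{align*}
  E[\phi(X')-\phi(X);X\in B_r]=\epsilon_n\int_0^1(1-\theta)\,E\int_{B_r}D^2\phi(\Psi(x)):(\sigma(x)Z)^{\otimes2}\,\rho_{s_n}(x)\,dx\,d\theta.
\end{align*}
Since $Z$ is bounded, $\Psi$ converges to the identity in $C^1(\overline B_r)$, uniformly in $\theta$ and $Z$. In particular, it is injective for large $n$. After the change of variables $y=\Psi(x)$, the right-hand side equals $\frac{\epsilon_n}2\int m_n:D^2\phi\,dy$. Here $m_n$ does not depend on $\phi$, vanishes outside $B_{r+1}$, and satisfies $m_n\preceq(1-\delta)\rho b+o(1)\Id$ uniformly. As $M_n+m\to\rho b$ uniformly on $B_{r+1}$, we have $m_n\preceq(1-\delta/2)(M_n+m)$ on $\R^d$ for large $n$. By~\eqref{eq:budget},
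\begin{align*}
  E[\phi(X')-\phi(X);X\in B_r]\le\Big(1-\frac\delta2\Big)\int\phi\,d(\tilde\nu^n-\mu^n).
\end{align*}
On the complementary event, we use convexity and Jensen's inequality, followed by~\eqref{eq:ell} and~\eqref{eq:budget}:
\begin{align*}
  E[\phi(X')-\phi(X);X\notin B_r]\le\frac\delta4\,E\big[\phi(X+\sqrt{\kappa\epsilon_n}Z')-\phi(X)\big]\le\frac\delta2\int\phi\,d(\tilde\nu^n-\mu^n).
\end{align*}
Adding the two bounds proves the claim.

By Strassen's theorem, there is a Markov martingale $(X,X',Y)$ with $Y\sim\tilde\nu^n$. Data processing yields
\begin{align*}
  \cI(\mu^n,\tilde\nu^n)\le I(X;X')
  &=S(X')-\frac d2\log\epsilon_n-\int_{B_r}\Big(S(Z)+\frac12\log\det b\Big)d\mu^n\\
  &\quad-\mu^n(B_r^c)\,S\big(\tfrac\delta4\sqrt\kappa\,Z'\big).
\end{align*}
The law of $X'$ converges weakly to $\mu$ and has bounded second moments. Writing $S(X')$ in terms of the relative entropy with respect to the density $ce^{-|x|}$, we see that $\limsup_nS(X')\le S(\mu)$. We now let $n\to\infty$, then $r\to\infty$, and finally $N\to\infty$. As $S(Z)\to\frac d2\log(2\pi e)$, the lemma follows.
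\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bridge}(i) and (ii)]
Let $(X,Y)\sim\pi^{s_n,t_n}$ and $\xi=(Y-X)/\sqrt{\epsilon_n}$, and let $P_n$ be the law of $(X,\xi)$. Set
\begin{align*}
  e_n=\cI(\mu^n,\nu^n)+\frac d2\log(2\pi e\epsilon_n)-S(\mu)+\frac12\int\log\det a\,d\mu.
\end{align*}
Lemma~\ref{lem:upper} with $m=0$ shows that $\limsup_ne_n\le0$.

Let $\phi\in\cK$ have a uniformly positive definite Hessian, and define
\begin{align*}
  Q_n(dx,d\xi)&=\mu^n(dx)\,\frac{1}{Z_n(x)}\exp\big(-D_\phi(x+\sqrt{\epsilon_n}\xi,x)/\epsilon_n\big)\,d\xi,\\
  Q(dx,d\xi)&=\mu(dx)\,\cN\big(0,(D^2\phi(x))^{-1}\big)(d\xi),
\end{align*}
where $Z_n(x)$ is the normalizing constant. The exponent lies between $-C|\xi|^2$ and $-|\xi|^2/C$, and it converges to $-\frac12\xi\cdot D^2\phi(x)\xi$. Hence $\log Z_n$ is uniformly bounded and converges pointwise to $\frac d2\log(2\pi)-\frac12\log\det D^2\phi$. By Scheff\'e's lemma, $Q_n\to Q$ in total variation.

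The conditional differential entropy of $\xi$ given $X$ equals $S(\nu^n)-\cI(\mu^n,\nu^n)-\frac d2\log\epsilon_n$. By the martingale property and Lemma~\ref{lem:ibp}(ii),
\begin{align}\label{eq:bregman}
  \frac1{\epsilon_n}E[D_\phi(Y,X)]=\frac1{\epsilon_n}\int\phi\,d(\nu^n-\mu^n)\to\frac12L(\phi)=\frac12\int a:D^2\phi\,d\mu.
\end{align}
Collecting these terms, we obtain
\begin{align}\label{eq:identity}
  H(P_n|Q_n)=e_n+\frac12\int\big(a:D^2\phi-d-\log\det(aD^2\phi)\big)\,d\mu+o(1)=e_n+H(P|Q)+o(1).
\end{align}

Next, we show that $H(P|Q)$ can be made arbitrarily small. Take $\phi=\phi_k+\delta|x|^2/2$, where $\phi_k$ approximates $u$ as in Lemma~\ref{lem:ibp}(i). As $k\to\infty$, we have $L(\phi)\to d+\delta L(|\cdot|^2/2)$ by~\eqref{eq:Lu}, and Fatou's lemma gives
\begin{align*}
  \liminf_k\int\log\det D^2\phi\,d\mu\ge\int\log\det(D^2u+\delta\,\Id)\,d\mu\ge-\int\log\det a\,d\mu.
\end{align*}
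Thus $\limsup_kH(P|Q)\le\frac\delta2L(|\cdot|^2/2)$, and $\delta>0$ is arbitrary.

Since $H(P_n|Q_n)\ge0$, it now follows from~\eqref{eq:identity} that $e_n\to0$, which is (i). Returning to~\eqref{eq:identity}, we get $H(P_n|Q_n)\to H(P|Q)$. Pinsker's inequality, applied to $(P_n,Q_n)$ and to $(P,Q)$, shows that the total mass of $|P_n-P|$ is asymptotically at most $2\sqrt{2H(P|Q)}$. So $P_n\to P$ in total variation. Finally, \eqref{eq:bregman} with $\phi=|x|^2$ gives $\int|\xi|^2dP_n\to\int|\xi|^2dP$, and (ii) follows by Scheff\'e's lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bridge}(iii)]
Write $\pi^n$ and $(f_n,g_n,h_n)$ for the bridge and its potentials.

\emph{Step 1.} Let $m$ and $\tilde\nu^n$ be as in Lemma~\ref{lem:upper} and fix a large $n$. Let $\lambda=\tilde\nu^n-\nu^n$, let $\tilde\pi$ be optimal for $\cI(\mu^n,\tilde\nu^n)$, and abbreviate $H(\cdot)=H(\,\cdot\,|\mu^n\otimes\nu^n)$. We claim that
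\begin{align}\label{eq:subgradient}
  H(\tilde\pi)\ge H(\pi^n)+\int g_n\,d\lambda.
\end{align}
The signed measure $\lambda$ has zero mass and zero mean. Hence $\sigma:=\mu^n(\,\cdot\,|B_1)\otimes\lambda$ has marginals $0$ and $\lambda$, and its conditional first moments vanish. Its density is bounded and compactly supported. The density of $\pi^n$ is locally bounded away from zero and infinity, by Lemma~\ref{lem:pot}. For small $\theta>0$, it follows that $\pi^n-\theta\sigma$ is a probability measure with
\begin{align*}
  H(\pi^n-\theta\sigma)=H(\pi^n)-\theta\int g_n\,d\lambda+O(\theta^2).
\end{align*}
The mixture $(\pi^n-\theta\sigma+\theta\tilde\pi)/(1+\theta)$ belongs to $\cM(\mu^n,\nu^n)$. Optimality of $\pi^n$ and convexity of $H$ give
\begin{align*}
  (1+\theta)H(\pi^n)\le H(\pi^n-\theta\sigma)+\theta H(\tilde\pi),
\end{align*}
and~\eqref{eq:subgradient} follows as $\theta\to0$.

\emph{Step 2.} We have $H(\tilde\pi)=\cI(\mu^n,\tilde\nu^n)+H(\tilde\nu^n|\nu^n)$, where the last term is $O(\epsilon_n^2)$. Let $v_n=-\epsilon_ng_n$. Combining~\eqref{eq:subgradient} with Lemma~\ref{lem:upper} and part (i),
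\begin{align*}
  \liminf_n\int v_n\,(\DD m)\,dx\ge\int\big(\log\det(a+m/\rho)-\log\det a\big)\,d\mu.
\end{align*}
Now let $m$ be any smooth, compactly supported symmetric field. Applying the above to $\pm\theta m$ and letting $\theta\downarrow0$, we obtain
\begin{align*}
  \lim_n\int v_n\,(\DD m)\,dx=\int a^{-1}:m\,dx=\int u\,(\DD m)\,dx.
\end{align*}
A test function with integral zero is the divergence of a smooth, compactly supported vector field. Using this twice, every test function that is orthogonal to the affine functions is of the form $\DD m$. Hence there are affine functions $\ell_n$ such that $v_n-\ell_n\to u$ in the sense of distributions. For convex functions, this implies locally uniform convergence, and also that of the gradients since $u\in C^1$. As $v_n$ and $u$ are normalized, $\ell_n\to0$. Thus $v_n\to u$ locally uniformly.

\emph{Step 3.} By Step~2, $g_n$ is $C/\epsilon_n$-Lipschitz on any given ball. For a.e.\ $x$ in a compact set, we integrate the density~\eqref{eq:density} against $\nu^n$ over the set $\{y:|y-x|\le\epsilon_n,\ h_n(x)\cdot(y-x)\le0\}$. This gives $1\ge c\,\epsilon_n^d\,e^{f_n(x)+g_n(x)}$ for some $c>0$. Together with Lemma~\ref{lem:pot},
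\begin{align*}
  0\le f_n+g_n\le d\log(1/\epsilon_n)+C
\end{align*}
on that compact set. Thus $\epsilon_nf_n\to u$ locally uniformly, and by convexity the subgradients $-\epsilon_nh_n$ converge locally uniformly to $\nabla u$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:process}]
Let $(X,Y)\sim\pi^{s,t}$ and $\xi=(Y-X)/\sqrt{t-s}$. We claim that
\begin{gather}
  \lim_{K\to\infty}\limsup_{\delta\to0}\sup_{0<t-s\le\delta}E\big[|\xi|^2;|\xi|>K\big]=0,\label{eq:UI}\\
  \lim_{\delta\to0}\sup_{0<t-s\le\delta}E\bigg|\frac{E[\phi(Y)-\phi(X)|X]}{t-s}-\frac12(a_s:D^2\phi)(X)\bigg|=0\qquad\text{for all }\phi\in C_c^\infty(\R^d).\label{eq:generator}
\end{gather}
By compactness of $[0,T]$, it suffices to argue along sequences $s,t\to\tau$. Then~\eqref{eq:UI} follows from Theorem~\ref{thm:bridge}(ii). By Taylor's formula and the martingale property, the quotient in~\eqref{eq:generator} is the conditional expectation of
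\begin{align*}
  \tfrac12\,\xi\cdot D^2\phi(X)\xi+O\big(|\xi|^2\min\{1,\sqrt{t-s}\,|\xi|\}\big).
\end{align*}
The error term vanishes in $L^1$ by~\eqref{eq:UI}. The function $\Gamma(x,\xi)=\xi\cdot D^2\phi(x)\xi-(a_\tau:D^2\phi)(x)$ has conditional mean zero under $P$, so that
\begin{align*}
  E\big|E[\Gamma(X,\xi)|X]\big|\le\int|\Gamma|\,d|P^{s,t}-P|\to0.
\end{align*}
As $a_s\to a_\tau$ locally uniformly, \eqref{eq:generator} follows.

Let $X^n$ be the piecewise constant interpolation of the bridge along the $n$-th partition, and let $\delta_n$ be the mesh. This is a square-integrable martingale with initial law $\mu_0$. For each $K$, the increment of the trace of its predictable quadratic variation over any interval $[s,t]$ is at most $K^2(t-s+\delta_n)+A_{n,K}$. Here $A_{n,K}$ collects the contributions of $\{|\xi|>K\}$ over the whole partition, and $\lim_K\limsup_nE[A_{n,K}]=0$ by~\eqref{eq:UI}. So these variations are $C$-tight, which implies that $(X^n)$ is tight in the Skorokhod space \cite[Theorem~VI.4.13]{JS}.

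By~\eqref{eq:UI} and Markov's inequality, the largest jump of $X^n$ tends to zero in probability. Hence all limit points are continuous, and the linear interpolations have the same limit points. For $\phi\in C^\infty_c$, the function $(t,x)\mapsto(a_t:D^2\phi)(x)$ is bounded and continuous. Summing~\eqref{eq:generator} over the partition therefore shows that every limit point solves the martingale problem for~\eqref{eq:SDE}. By Theorem~\ref{thm:dupire}(iii), that solution is unique.
\end{proof}

\section{Closing Remarks}\label{se:closing}

We end with examples that indicate the scope of the assumptions.

\begin{example}[Gaussian mixtures]
Let $\mu_t$ be a finite mixture, with fixed weights, of laws $\cN(m_i,\Sigma_i(t))$, where $\Sigma_i$ is smooth and $\Sigma_i,\dot\Sigma_i$ are positive definite. The time derivative of the log-density of each component grows quadratically in $x$, so Assumption~\ref{ass:reg} holds. Assumption~\ref{ass:ell} holds for each component and hence for the mixture. For a single component, $a_t=\dot\Sigma(t)$.
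\end{example}

\begin{example}[Regularization of an arbitrary curve]
Let $(\lambda_t)$ be any curve of laws on $B_R$ that increases in convex order. It may, for instance, come from a martingale with jumps. After extending it constantly beyond $[0,T]$ and mollifying in time, we may assume that it is smooth in total variation. For $\delta\in(0,1)$, set
\begin{align*}
  \mu_t=\big((1-\delta)\lambda_t+\delta\,\mathrm{Unif}(B_{2R})\big)*\gamma_t,\qquad\gamma_t=\cN\big(0,\delta(1+t)\Id\big).
\end{align*}
Then~\eqref{eq:ell} holds with $\kappa=\delta$, and $\dot\rho_t=(1-\delta)\dot\lambda_t*\gamma_t+\frac\delta2\Delta\rho_t$. For large $|x|$, the first term is bounded in absolute value by $C\rho_t$, because of the uniform component. The second term is at least $c|x|^2\rho_t$. So~\eqref{eq:tail} holds, and all of our results apply to $(\mu_t)$.
\end{example}

\begin{example}[Dilations and moment maps]
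Let $\mu_t$ be the law of $\sqrt{1+t}\,Y$, where $Y$ is centered with a smooth, positive, log-concave density. Then $2\dot\rho_0=-\dv(x\rho_0)$ and $L_0(\phi)=\int x\cdot\nabla\phi\,d\mu_0\ge\int\phi\,d\mu_0-\phi(0)$ for $\phi\in\cK$. Assumptions~\ref{ass:reg} and~\ref{ass:strict} hold. Assumption~\ref{ass:ell} holds as well if $Y$ has an independent nondegenerate Gaussian summand.

By~\cite{CEK}, there is a convex function $\varphi$ whose gradient, the moment map, pushes $e^{-\varphi}dx$ forward to $\mu_0$. Suppose that $\nabla\varphi$ is a smooth diffeomorphism of $\R^d$, and let $u=\varphi^*$ and $a=(D^2u)^{-1}$. The change of variables formula reads $w:=\rho_0\det a=e^{-\varphi(\nabla u)}$. Hence
\begin{align*}
  \dv(\rho_0a)=\rho_0a\nabla\log w=-x\rho_0,\qquad\int\tr a\,d\mu_0=\int\Delta\varphi\,e^{-\varphi}\,dx=E|Y|^2.
\end{align*}
So $a$ is calibrated at time zero, and $u_0=\varphi^*$ up to an affine function. In this case, $a_0$ is the Stein kernel of Fathi~\cite{Fathi}. Under Assumption~\ref{ass:ell}, the rescaled potential $-\epsilon h_{0,\epsilon}$ converges to the inverse of the moment map, up to a constant.
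\end{example}

If $\mu$ is uniform on a lattice polytope and $\nu$ is uniform on its lattice points, then the equations for the potentials in~\eqref{eq:density} are those of a toric balanced metric. In this light, Theorem~\ref{thm:bridge} is a probabilistic counterpart of Donaldson's theorem~\cite{Donaldson01} on the convergence of balanced metrics to metrics of constant scalar curvature. Neither result contains the other.

Two restrictions remain. First, the tail condition~\eqref{eq:tail} is used to integrate by parts, to obtain coercivity, and to locate the maximum of $w$. We do not know whether smooth solutions exist without it. Second, the densities must be positive on all of $\R^d$. On a proper convex subset, such as the positive orthant, the sublevel sets of $u_t$ may reach the boundary, and Steps~3 and~4 in the proof of Lemma~\ref{lem:compact} would need an additional argument.

\end{document}
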